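# Convergence of the Learned Alternating Minimization Algorithm Without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learned Alternating Minimization Algorithm (LAMA) reconstructs sparse-view CT images by minimizing a nonsmooth nonconvex model with network regularizers. Its convergence theorem concerns the accumulation points of a subsequence, and the proof needs a coercive objective. We analyze the whole sequence with no coercivity, boundedness or rank assumption. The iterates always approach the Clarke stationary set at a polynomial rate. For almost every output bias of the networks, they converge to a single stationary point. We also determine exactly when these guarantees can be strengthened for all data. If the smoothing factor $\varepsilon$ is reduced when the gradient is of order $\varepsilon^\nu$, $0<\nu\le1$, then all runs are bounded if and only if $\nu<1$, and all runs converge if and only if $\nu<1/2$. For the original choice $\nu=1$, the worst-case growth of the iterates is logarithmic.

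## 1 Introduction

Sparse-view CT lowers the radiation dose by measuring few projections, so the data do not determine the image. Variational methods supply the missing information through a regularizer. In LAMA, Ding et al. [1] learn one regularizer for the image and one for the sinogram. Building on the learnable descent algorithm [2], they smooth the objective, alternate between the two domains, and reduce the smoothing factor geometrically.

The main theorem of [1] concerns the iterates at which the smoothing factor is reduced. It states that they have an accumulation point and that all their accumulation points are Clarke stationary. The detailed proof [3] and the extension [4] both use coercivity of the objective. The sparse-view data term is not coercive, and training does not force the regularizers to make up for this. Even under coercivity, the theorem does not say whether the reconstruction settles as the network grows deeper.

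Convergence of a whole sequence is usually derived from the Kurdyka–Łojasiewicz inequality, as for PALM [5]. Tao [6] and Xu, Li and Pong [7] recently extended this approach to vanishing smoothing, and Tao [8] gave nonconvergent examples for a splitting method. The results in [6,7] use bounded iterates, a prescribed smoothing schedule, and a descent coefficient proportional to the inverse step size. LAMA guarantees none of these. The theorem of Lai and Song [9] on subgradient sequences likewise needs bounded iterates and prescribed step sizes.

We remove the coercivity assumption and prove convergence of the whole sequence, with rates. The main observation is that every local piece of a sublevel set of the objective has an exact copy in one fixed ball. We derive this from Hoffman's bound [10]. Several other steps adapt known ideas. The boundedness argument is related to the perceptron cycling theorem [11] and Meshulam's theorem [12]. Grouping short steps into time windows comes from stochastic approximation [13], and measuring stationarity at a nearby proximal point follows [14,7]. The curve argument follows Kurdyka [15], and generic perturbations of semialgebraic problems are studied in [16].

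## 2 Learnable Variational Model

Let $Y=(x,z)$ consist of an image and a sinogram. The objective is

$$\Phi(Y)=f(Y)+\sum_{i=1}^m\|g_i(Y)+b_i\|,\qquad f(Y)=\tfrac12\|Ax-z\|^2+\tfrac\lambda2\|P_0z-s\|^2. \tag{1}$$

Here $\lambda>0$, and the matrices $A,P_0$ and the data $s$ are arbitrary. Each feature vector $g_i$ depends on $x$ alone or on $z$ alone. The corresponding parts of the sum are $R(x)$ and $Q(z)$.

The map $g=(g_i)$ is a feedforward network with affine layers and the smoothed ReLU of [1,2]. For a fixed $\tau>0$,

$$a(t)=0\ \ (t\le-\tau),\qquad a(t)=\frac{(t+\tau)^2}{4\tau}\ \ (|t|\le\tau),\qquad a(t)=t\ \ (t\ge\tau). \tag{2}$$

The output bias $b=(b_i)$ has one free entry per position and channel. The model of [1] has convolutional layers and $b=0$.

## 3 The Learned Alternating Minimization Algorithm

Let $h_\varepsilon(u)=\max_{\|w\|\le1}\{\langle w,u\rangle-\frac\varepsilon2\|w\|^2\}$ be the Huber function. The smoothed objective is

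$$\Phi_\varepsilon=f+\sum_i h_\varepsilon(g_i+b_i)=f+R_\varepsilon+Q_\varepsilon,\qquad \Phi_0=\Phi. \tag{3}$$

Fix $\bar\alpha,\bar\beta,\delta,\rho,\gamma\in(0,1)$, $\eta,\sigma,\varepsilon_0>0$ and $\nu\in(0,1]$. The learned step sizes $\alpha_k,\hat\alpha_k,\beta_k,\hat\beta_k$ are arbitrary positive numbers. With $\varepsilon=\varepsilon_k$, iteration $k$ proceeds as follows.

**Residual step.** Compute $u=(u^x,u^z)$ from

$$\begin{aligned}\tilde z&=z_k-\alpha_k\nabla_zf(x_k,z_k),& u^z&=\tilde z-\hat\alpha_k\nabla Q_\varepsilon(\tilde z),\\ \tilde x&=x_k-\beta_k\nabla_xf(x_k,u^z),& u^x&=\tilde x-\hat\beta_k\nabla R_\varepsilon(\tilde x).\end{aligned} \tag{4}$$

Set $Y_{k+1}=u$ if the energy descent conditions hold:

$$\Phi_\varepsilon(Y_k)-\Phi_\varepsilon(u)\ge\eta\|u-Y_k\|^2,\qquad \eta\|\nabla\Phi_\varepsilon(Y_k)\|\le\|u^x-x_k\|+\|u^z-z_k\|. \tag{5}$$

**Safeguard step.** If (5) fails, compute for $t=1,\rho,\rho^2,\dots$

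$$v^z=z_k-t\bar\alpha\nabla_z\Phi_\varepsilon(x_k,z_k),\qquad v^x=x_k-t\bar\beta\nabla_x\Phi_\varepsilon(x_k,v^z). \tag{6}$$

Take as $Y_{k+1}$ the first $v$ with $\Phi_\varepsilon(Y_k)-\Phi_\varepsilon(v)\ge\delta\|v-Y_k\|^2$. All results below also hold if each search starts from the last accepted $t$.

**Reduction.** Set $\varepsilon_{k+1}=\gamma\varepsilon_k$ if

$$\|\nabla\Phi_{\varepsilon_k}(Y_{k+1})\|<\sigma\gamma\,\varepsilon_k^{\nu}, \tag{7}$$

and $\varepsilon_{k+1}=\varepsilon_k$ otherwise.

For $\nu=1$ this is exactly the algorithm of [1]. We call the iterations with $\varepsilon_k=\varepsilon_0\gamma^l$ *round* $l$, and index them by $k_l\le k<k_{l+1}$. The subsequence studied in [1] is $(Y_{k_l})$.

## 4 Network Architecture

Each phase of the unrolled network is one iteration, so $Y_k$ is the output at depth $k$. The exponent $\nu$ changes neither the layers nor the cost of a phase.

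For the examples we need to know what the feature networks can represent. By (2),

$$a(t)-a(-t)=t,\qquad a(0)=\tau/4,\qquad 4\tau\,a(t-\tau)=t_+^2\quad(t\le2\tau).$$

Rescaling and polarization then give products on bounded sets. So on any box, a network without biases represents every expression built from coordinates and constants by sums, products and $t\mapsto t_+^2$. The representation can ignore unused coordinates.

Up to four such scalar networks in four variables fit into one bias-free CNN on a $2\times2$ array with zero-padded $3\times3$ kernels. Give each network its own channels and its own pixel. The first kernel sees all four inputs from that pixel, and the middle layers use only the central tap. The last layer copies the result to the diagonally opposite pixel with a corner tap, which reads padding at the other three pixels. Unused output channels are zero.

## 5 Convergence Analysis

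Put $G(Y,w)=\nabla f(Y)+\sum_iDg_i(Y)^\top w_i$. By the chain rule [17, Theorem 2.3.10], the Clarke subdifferential is

$$\partial^c\Phi(Y)=\{G(Y,w):\ w_i\in\partial\|\cdot\|(g_i(Y)+b_i)\text{ for all }i\}. \tag{8}$$

**Definition 1.** A point $Y$ is *Clarke stationary* if $0\in\partial^c\Phi(Y)$. The closed set of these points is denoted by $S$.

**Theorem 1.** *Consider any model (1) and any run of the algorithm. There is $\theta>0$ such that the following hold.*

*(i) For some $\Phi^*\in\Phi(S)$,*
$$\varepsilon_k=O(k^{-1/(2+\nu)}),\qquad \operatorname{dist}(Y_k,S)=O(\varepsilon_k^\theta),\qquad |\Phi(Y_k)-\Phi^*|=O(\varepsilon_k^\nu).$$

*(ii) If $\nu<1$, then $(Y_k)$ is bounded. If $\nu=1$, then $\|Y_k\|=O(\log k)$.*

*(iii) If $\nu<1/2$, the whole sequence converges to a point $Y^*\in S$, and $\|Y_k-Y^*\|=O(\varepsilon_k^\theta)$.*

*(iv) There is a Lebesgue null set $\mathcal N$, depending only on $f$ and $g$, such that for $b\notin\mathcal N$ the conclusion of (iii) holds for every $\nu\in(0,1]$. This includes the original algorithm.*

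The constants and $\theta$ depend on the instance. For coercive $\Phi$, part (i) contains the theorem of [1,3] and extends it to all iterates, with rates. The value $b=0$ can belong to $\mathcal N$. The next result shows that this exception is unavoidable and that both thresholds are exact.

**Theorem 2.** *There are instances with bias-free CNNs and $b=0$ that behave as follows.*

*(i) For $\nu=1$, with all learned step sizes in $[1/3,2]$, one has $\|Y_k\|\ge c\log k$ for some $c>0$ and all large $k$.*

*(ii) For each $\nu\in[1/2,1]$, the objective is coercive but $(Y_{k_l})$ does not converge.*

Thus, for general $A$ and $P_0$, the accumulation point asserted in [1] need not exist without a further hypothesis. The matrices in our examples are artificial and are not Radon matrices. Theorem 2 is proved in Section 6, and Theorem 1 in the supplementary materials.

## 6 Examples and Results

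### 6.1 Setup

Take $\gamma=1/8$, $\eta=1/32$ and $\varepsilon_0=2^{-12}$. Let $y,\xi$ be two pixels of $x$, and put
$$\omega=\tfrac12-\tfrac1{16}(y\mp1)^2\qquad\text{for }\pm\xi\ge0.$$
By Section 4 we may use the features $\xi^2$ and $2-\omega\xi^2$ on the box $|y|\le2$, $|\xi|\le1$. Up to a constant, $R_\varepsilon$ then equals
$$T_\varepsilon=h_\varepsilon(\xi^2)-\omega\xi^2.$$
Array entries that are not mentioned start at zero and stay there.

Define the strips $\Sigma_\pm(\varepsilon)=\{|y|\le1,\ \pm\xi>0,\ \varepsilon/4\le\xi^2\le\varepsilon/2\}$. On them $\omega\in[\frac14,\frac12]$ and

$$\partial_yT_\varepsilon=(y\mp1)\xi^2/8,\qquad \partial_\xi T_\varepsilon=2\xi(\xi^2/\varepsilon-\omega).$$

It follows that $-\varepsilon/8\le T_\varepsilon\le0$, $\|\nabla T_\varepsilon\|^2\le\varepsilon/4$, $\|\nabla^2T_\varepsilon\|\le3$, and

$$\|\nabla T_\varepsilon\|\ge\varepsilon/64\qquad\text{if }\pm y\le1/2. \tag{9}$$

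We use two kinds of gradient steps on $T_\varepsilon$.

*Slide.* A step of size $\mu\le1/3$ from $\Sigma_\pm(\varepsilon)$ moves $y$ toward $\pm1$ by at most $\varepsilon$, without passing it. The new $\xi$ is increasing in the old one, and neither edge of the strip moves outward. So the point stays in the strip. The decrease of $T_\varepsilon$ lies between $\frac\mu2\|\nabla T_\varepsilon\|^2$ and $\mu\varepsilon/2$.

*Flip.* On $\Sigma_\mp(8\varepsilon)$ we have $T_\varepsilon=(1-\omega)\xi^2-\varepsilon/2\ge\varepsilon/2$ and $\|\nabla T_\varepsilon\|\le4\sqrt\varepsilon$. The step size
$$\mu=\frac{1+\sqrt{\varepsilon/2}/|\xi|}{2(1-\omega)}\in[\tfrac23,\tfrac32]$$
sends $\xi$ to $\pm\sqrt{\varepsilon/2}$ and lands in $\Sigma_\pm(\varepsilon)$. It lowers $T_\varepsilon$ by at least $\varepsilon/2$ and changes $y$ by at most $3\varepsilon/2$. Its length lies in $[2\sqrt\varepsilon,3\sqrt\varepsilon]$. Hence a residual step containing a flip satisfies (5) whenever

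$$\Phi_\varepsilon(Y_k)-\Phi_\varepsilon(u)\ge\varepsilon/3,\qquad\|u-Y_k\|^2\le10\varepsilon,\qquad\|\nabla\Phi_\varepsilon(Y_k)\|\le64\sqrt\varepsilon. \tag{10}$$

Both examples start in $\Sigma_-(8\varepsilon_0)$ with $y=-1$. Round $l$ will consist of one flip followed by slides in the strip of sign $(-1)^l$. Every round ends, by Theorem 1(i).

### 6.2 Escape to Infinity

Let $\nu=1$, $\sigma=1/8$, $x=(y,\xi,x_3)$, $z\in\mathbb R$, $Ax=x_3$, $P_0=0$, $s=0$ and $Q=0$. Then $f=\varrho^2/2$ with $\varrho=x_3-z$. Start from $z=0$ and $\varrho=\varepsilon_0/32$.

Take $\beta_k=2$ and $\hat\alpha_k=1$. Then (4) makes a gradient step of size $\hat\beta_k$ on $T_\varepsilon$, adds $\alpha_k\varrho$ to $z$, and multiplies $\varrho$ by $\alpha_k-1$.

At the first iteration of a round, take $\alpha_k=9/8$ and let $\hat\beta_k$ produce a flip. Then $\varrho$ drops from $\varepsilon/32$ to $\varepsilon/256$, and (10) holds.

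At the other iterations take $\alpha_k=2$ and $\hat\beta_k=1/3$. Since (7) has just failed, $\|\nabla T_\varepsilon\|^2+2\varrho^2\ge(\varepsilon/64)^2=16\varrho^2$. Therefore
$$\|u-Y_k\|^2=\tfrac19\|\nabla T_\varepsilon\|^2+8\varrho^2\le\|\nabla T_\varepsilon\|^2,\qquad \|\nabla\Phi_\varepsilon(Y_k)\|\le3\|u-Y_k\|.$$
The decrease is at least $\|\nabla T_\varepsilon\|^2/6$, so (5) holds again.

By (7) and (9), round $l$ ends with $(-1)^ly>1/2$. Thus $y$ travels a distance of at least $1$ in each round, which takes at least $2/(3\varepsilon)$ iterations. Each iteration increases $z$ by at least $\varepsilon/128$, so $z_k\ge l/192$ in round $l$. Since $8^{-l}=O(k^{-1/3})$ by Theorem 1(i), this proves Theorem 2(i). ∎

### 6.3 Persistent Oscillation

Let $\nu\ge1/2$, $x=(y,\xi)$, $z\in\mathbb R$, $A=0$, $P_0=0$ and $s=0$. Give $Q$ the features $z$ and $2-z^2/2$ on $|z|\le1$. On the box, $\Phi_\varepsilon=T_\varepsilon+h_\varepsilon(z)$ up to a constant. The additional feature $\sum_{j,\pm}a(\pm x_j-3-\tau)$ vanishes there and makes $\Phi$ coercive.

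Take $\sigma=8$, $\rho=1/8$, $\delta=2^{-15}$, $\bar\alpha=\bar\beta=2\varepsilon_0$ and $z_0=\varepsilon_0^{3/2}$. The tolerance in (7) is $\varepsilon^\nu\le\sqrt\varepsilon$. We show by induction that each round starts with $0<|z|<(8\varepsilon)^{3/2}$.

At the first iteration of a round, let $\hat\beta_k$ produce a flip, and take
$$\beta_k=2,\qquad\alpha_k=1+2\varepsilon^{3/2}/|z|,\qquad\hat\alpha_k=\varepsilon/(2-2\varepsilon).$$
Then $|\tilde z|=2\varepsilon^{3/2}$ and $|u^z|=\varepsilon^{3/2}$, and (10) holds.

At the other iterations the gradient is nonzero. Choose the learned step sizes so small that the second condition in (5) fails. The safeguard then tries gradient steps of sizes $\mu=2\varepsilon8^i\le2\varepsilon_0$, with $i\in\mathbb Z$.

Suppose that $|z|=\varepsilon^{3/2}$ and $(-1)^ly\le1/2$. The change of $h_\varepsilon(z)$ is convex in $\mu$, vanishes at $\mu=0$, and equals $112\varepsilon^2$ at $\mu=16\varepsilon$. It is therefore at least $7\mu\varepsilon$ for $\mu\ge16\varepsilon$, and these trials are rejected.

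The trial $\mu=2\varepsilon$ sends $z$ to $-z$ and lowers $\Phi_\varepsilon$ by at least $\varepsilon\|\nabla T_\varepsilon\|^2$. By (9), its squared length is
$$4\varepsilon^2\|\nabla T_\varepsilon\|^2+4\varepsilon^3\le2^{15}\varepsilon\|\nabla T_\varepsilon\|^2,$$
so it is accepted. Hence $|\partial_z\Phi_\varepsilon|$ stays equal to $\sqrt\varepsilon$, and the round cannot end before $(-1)^ly>1/2$. Further slides preserve this inequality.

After the flip, descent gives $h_\varepsilon(z)\le\varepsilon/8+\varepsilon^2/2$, so $|z|<\varepsilon$. Each safeguard step thus multiplies $z$ by $1-2\cdot8^i\ne0$. By (7), the round ends with $0<|z|<\varepsilon^{3/2}$, which closes the induction.

The size $\mu=\varepsilon/4$ is accepted whenever it is tried. So a search that starts from the last accepted value still begins the next round at a size of at least $2\gamma\varepsilon$, and the same argument applies.

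The coordinate $y$ of $Y_{k_l}$ is alternately below $-1/2$ and above $1/2$. This proves Theorem 2(ii). ∎

## 7 Conclusion

The structure of smoothed ReLU networks can replace coercivity in the analysis of LAMA. The original algorithm always approaches the stationary set, and it converges for almost every output bias. Taking $\nu<1/2$ in the reduction test gives convergence for all weights, data and learned step sizes. No exponent in $[1/2,1]$ gives this guarantee.

## Supplementary Materials

We prove six lemmas and then Theorem 1. The positive constants $c,C$ may change from line to line. They never depend on $k$, $l$ or $\varepsilon\in(0,\varepsilon_0]$.

The map $(Y,\varepsilon)\mapsto\Phi_\varepsilon(Y)$ is semialgebraic. We use standard semialgebraic geometry [18]: quantifier elimination, semialgebraic selection, analytic cell decomposition, and the monotonicity and Puiseux expansion of functions of one variable. We also use two further results.

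**(H)** [10] For each matrix $M_0$ there is $C$ such that every feasible system $M_0Y\le q$ has a solution with $\|Y\|\le C\|q\|$.

**(P)** [19] Let $U\subset\mathbb R^d$ be open, and let $\chi:(0,1)\times U\to\mathbb R^N$ be bounded and semialgebraic. For almost every $u_0\in U$ there is an integer $n\ge1$ such that $\chi(t^n,u)$, $t>0$, extends analytically to a neighborhood of $(0,u_0)$.

In (P), $\chi$ need not be analytic, because the closure of its non-analytic locus meets $\{0\}\times U$ in dimension less than $d$.

Write
$$d_k=Y_{k+1}-Y_k,\qquad r_k=\|\nabla\Phi_{\varepsilon_k}(Y_k)\|,\qquad D_k=\Phi_{\varepsilon_k}(Y_k)-\Phi_{\varepsilon_k}(Y_{k+1}),$$
$$E_k=\Phi_{\varepsilon_k}(Y_k)+\tfrac m2\varepsilon_k,\qquad \Delta_l=\sum_{k_l\le k<k_{l+1}}D_k,\qquad\Omega=\{\Phi\le E_0\}.$$
Let $t_k$ be the accepted $t$ in a safeguard step, and put $t_k=1$ in a residual step. Finally, let $W=\{w:\|w_i\|\le1\text{ for all }i\}$, $\Gamma=\operatorname{diag}(\bar\beta I,\bar\alpha I)$ and $\|Y\|_\Gamma^2=\langle Y,\Gamma^{-1}Y\rangle$.

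**Lemma 1.** *For $0\le\varepsilon'\le\varepsilon$ we have $0\le\Phi_\varepsilon\le\Phi_{\varepsilon'}\le\Phi_\varepsilon+\frac m2(\varepsilon-\varepsilon')$. There are $\kappa,L$ such that, for $0<\varepsilon\le\varepsilon_0$, the function $\Phi_\varepsilon+\frac\kappa2\|\cdot\|^2$ is convex and $\nabla\Phi_\varepsilon$ is $L/\varepsilon$-Lipschitz.*

**Proof.** Since $a'$ is bounded and Lipschitz, so is $Dg$. We have
$$\Phi_\varepsilon=\max_{w\in W}\{f+\langle w,g+b\rangle-\tfrac\varepsilon2\|w\|^2\},$$
and the functions in braces have uniformly Lipschitz gradients. This gives the inequalities and the convexity. For $\varepsilon>0$, $\Phi_\varepsilon(Y)$ is jointly $C^1$, with

$$\nabla\Phi_\varepsilon=G(Y,w),\qquad\partial_\varepsilon\Phi_\varepsilon=-\tfrac12\|w\|^2,\qquad w_i=\nabla h_\varepsilon(g_i(Y)+b_i). \tag{11}$$

The last claim follows because $\nabla h_\varepsilon$ is $1/\varepsilon$-Lipschitz. ∎

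**Lemma 2.** *Every line search terminates, and*

$$c\varepsilon_k\le t_k\le1,\qquad D_k\ge c\|d_k\|^2,\qquad\|d_k\|\ge c\,t_kr_k. \tag{12}$$

*Moreover, $E_k-E_{k+1}\ge D_k$, $Y_k\in\Omega$, and $k_{l+1}-k_l\le1+C\Delta_l\gamma^{-(2+2\nu)l}<\infty$.*

**Proof.** The descent lemma, applied to each block, shows that (6) is accepted once $1/t\ge\delta+L/(2\varepsilon_k)$. Since $\varepsilon_k$ is nonincreasing, this bounds $t_k$ below in both versions of the search. A safeguard step has the form

$$d_k=-t_k\Gamma(\nabla\Phi_{\varepsilon_k}(Y_k)+e_k),\qquad e_k=(-A^\top(z_{k+1}-z_k),0),\qquad\|e_k\|\le\|A\|\|d_k\|. \tag{13}$$

Together with the acceptance tests, this proves (12).

Lemma 1 gives $E_k-E_{k+1}\ge D_k$ and $\Phi(Y_k)\le E_k$. In particular, $\Delta_l\le E_0$. If $k$ is not the first index of its round, then (7) failed at iteration $k-1$, so

$$r_k\ge\sigma\gamma\varepsilon_k^\nu,\qquad D_k\ge c\,t_k\varepsilon_k^{1+2\nu}\ge c\,\varepsilon_k^{2+2\nu}. \tag{14}$$

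Summing bounds the length of the round. ∎

Split each round into consecutive *windows*, closing a window as soon as its $t_k$ sum to at least $1$. Such a window is *complete*. Only the last window of a round can be incomplete. In every window $\sum t_k\le2$, and only the last step can be a residual step.

**Lemma 3.** *Let a window lead from $Y_j$ to $Y_{j'}$. Put $F=\Phi_{\varepsilon_j}$ and $D=F(Y_j)-F(Y_{j'})$. Then $\|Y_k-Y_j\|\le C\sqrt D$ for $j\le k\le j'$. If the window is complete, there is $Z\in\Omega$ with*
$$\|Z-Y_j\|\le\sqrt D,\qquad\|\nabla F(Z)\|\le C\sqrt D,\qquad0\le F(Y_j)-F(Z)\le CD.$$

**Proof.** Consider a safeguard step and any point $Z$. Expand the square using (13), and apply
$$\langle\nabla F(Y_k),Z-Y_k\rangle\le F(Z)-F(Y_k)+\tfrac\kappa2\|Z-Y_k\|^2.$$
With Young's inequality for the term containing $e_k$, and with (12), this gives

$$\|Y_{k+1}-Z\|_\Gamma^2\le(1+Ct_k)\|Y_k-Z\|_\Gamma^2+2t_k(F(Z)-F(Y_k))+CD_k. \tag{15}$$

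For $Z=Y_j$ we have $F(Z)-F(Y_k)\le D$. The discrete Gronwall inequality yields $\|Y_k-Y_j\|^2\le CD$ along the safeguard steps. A final residual step has length at most $C\sqrt D$. This proves the first claim.

For a complete window, we show that for a uniform constant $K$,

$$F(Y_j)\le F(Z)+K\|Z-Y_j\|^2+KD\qquad\text{for all }Z. \tag{16}$$

If the window ends with a residual step $k$, then $r_k\le C\sqrt D$ by (12). The weak convexity inequality at $Y_k$ and the first claim give (16). Otherwise, sum (15) and use $F(Y_k)\ge F(Y_j)-D$ and the first claim:
$$2\Big(\sum t_k\Big)(F(Y_j)-D-F(Z))\le C\|Z-Y_j\|^2+CD.$$
Since $\sum t_k\ge1$, (16) follows.

Now let $Z$ minimize $F+2K\|\cdot-Y_j\|^2$. Then $F(Z)+2K\|Z-Y_j\|^2\le F(Y_j)$. Combining this with (16) gives $\|Z-Y_j\|^2\le D$ and $0\le F(Y_j)-F(Z)\le2KD$. Also $\nabla F(Z)=4K(Y_j-Z)$ and $\Phi(Z)\le E_j\le E_0$. ∎

The next lemma takes the place of coercivity.

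**Lemma 4.** *There are $M>0$ and a finite set $\mathcal L$ of vectors such that, for every $Y\in\Omega$:*

*(a) some $Y'$ with $\|Y'\|\le M$ satisfies $f(Y'+X)=f(Y+X)$ and $g(Y'+X)=g(Y+X)$ for all $\|X\|\le1$;*

*(b) $\nabla\Phi_\varepsilon(Y)\in\operatorname{span}\{\ell\in\mathcal L:|\langle\ell,Y\rangle|\le M\}$ for all $\varepsilon>0$.*

**Proof.** Number the neurons in order of evaluation, and let $\pi_j$ be the input of neuron $j$. Let $L_0$ be a common Lipschitz constant of the $\pi_j$. Label neuron $j$ *on* if $\pi_j(Y)\ge\tau+L_0$, *off* if $\pi_j(Y)\le-\tau-L_0$, and *middle* otherwise.

Form a frozen network by replacing these activations with the identity, zero, and the constant $a(\pi_j(Y))$, respectively. Its signals $\hat\pi_j$ and its output $\hat g$ are affine and agree with the true ones at $Y$. Their linear parts depend only on the labels. Their constant terms are bounded independently of $Y$.

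Consider the following linear system in $Y'=(x',z')$:
$$\hat\pi_j(Y')\ge\tau+L_0\ \ (\text{on}),\qquad\hat\pi_j(Y')\le-\tau-L_0\ \ (\text{off}),$$
$$\hat\pi_j(Y')=\pi_j(Y)\ \ (\text{middle}),\quad\hat g(Y')=g(Y),\quad Ax'-z'=Ax-z,\quad P_0z'=P_0z. \tag{17}$$
The point $Y$ solves it. The right-hand sides are uniformly bounded, because $\Phi(Y)\le E_0$ and middle inputs are bounded. Only finitely many coefficient matrices occur. By (H), there is a solution $Y'$ of uniformly bounded norm.

Induction on $j$ shows that the true and frozen networks agree at $Y'$. A second induction shows that, for $\|X\|\le1$, each neuron has the same increment from $Y'$ to $Y'+X$ as from $Y$ to $Y+X$. Indeed, on and off neurons stay in their affine range, and middle neurons start from the same input. With (17), this proves (a).

Let $\mathcal L$ consist of the coefficient vectors of the equations (17), over all labelings. Those that occur for $Y$ satisfy $|\langle\ell,Y\rangle|\le M$ after enlarging $M$. Suppose $X$ is orthogonal to all of these. By induction, the true and frozen signals have the same derivative at $Y$ in direction $X$, since the inputs of middle neurons have derivative zero. Hence $Dg(Y)X=0$ and $\langle\nabla f(Y),X\rangle=0$. Now (11) gives (b). ∎

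By (a), $\Phi$ attains its minimum, so $S\ne\emptyset$.

**Lemma 5.** *Fix $v\in\mathbb R$. There are $\zeta,\theta>0$ and $p\in(1,2]$ such that, for $Y\in\Omega$, $0<\varepsilon\le\zeta$ and $r=\|\nabla\Phi_\varepsilon(Y)\|$:*

*(a) if $r\le\zeta$, then $\operatorname{dist}(Y,S)\le C(r+\varepsilon)^\theta$;*

*(b) if $|\Phi_\varepsilon(Y)-v|\le\zeta$, then $|\Phi_\varepsilon(Y)-v|\le m\varepsilon+Cr^p$.*

**Proof.** By Lemma 4(a), it suffices to treat $Y$ in the closed ball $B$ of radius $M$. For (a), note that a stationary point at distance less than $1$ from $Y'$ translates to a stationary point at the same distance from $Y$.

(a) Consider the supremum of $\operatorname{dist}(Y,S)$ over the pairs $(Y,\varepsilon)$ with $Y\in B$ and $r+\varepsilon\le t$, taken as zero if there are none. It is semialgebraic in $t$. It tends to zero with $t$, because every limit of the pairs $(Y,w)$ in (11) satisfies $G(Y,w)=0$ with $w$ as in (8). Hence it is $O(t^\theta)$ for some $\theta>0$.

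(b) Define the semialgebraic function
$$\psi(t)=\min\big\{1,\ \inf\{\|\nabla\Phi_\varepsilon(Y)\|:Y\in B,\ 0<m\varepsilon\le t,\ |\Phi_\varepsilon(Y)-v|=t\}\big\}.$$
We claim that $\psi(t)/t\to\infty$ as $t\downarrow0$. Otherwise there are $K$ and a semialgebraic curve $(Y(t),\varepsilon(t))$ of admissible pairs whose gradients have norm at most $Kt$. For small $t$, its coordinates are bounded, $C^1$ and monotone, and $\varepsilon(t)$ increases from $0$.

Differentiating $|\Phi_{\varepsilon(t)}(Y(t))-v|=t$ gives $1\le Kt\|\dot Y\|+\frac m2\dot\varepsilon$. Integrating,
$$t\le Kt\int_0^t\|\dot Y\|+\tfrac m2\varepsilon(t)\le o(t)+t/2,$$
a contradiction.

The Puiseux expansion now gives $\psi(t)\ge ct^{1/p}$ near $0$, for some $p\in(1,2]$. For $t=|\Phi_\varepsilon(Y)-v|$, either $t<m\varepsilon$ or $r\ge\psi(t)$. This proves (b). ∎

For almost every bias, the term $m\varepsilon$ can be removed by letting the reference level depend on $\varepsilon$.

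**Lemma 6.** *There is a null set $\mathcal N$, depending only on $f$ and $g$, with the following property. For $b\notin\mathcal N$ and $v\in\Phi(S)$, there are $\zeta>0$, $p\in(1,2]$ and numbers $v_\varepsilon$ such that*
$$|\Phi_\varepsilon(Y)-v_\varepsilon|\le C\|\nabla\Phi_\varepsilon(Y)\|^p$$
*whenever $Y\in\Omega$ and each of $\varepsilon$, $\|\nabla\Phi_\varepsilon(Y)\|$ and $|\Phi_\varepsilon(Y)-v|$ is at most $\zeta$.*

**Proof.** *Step 1: critical values as functions of the bias.* Fix an integer $M\ge1$. Let $\Psi(Y,u)$ be the objective (1) with bias $u$, where $\|u\|<M$. Define the compact sets
$$\Lambda(r,u)=\{(Y,w):\|Y\|\le M,\ w_i\in\partial\|\cdot\|(g_i(Y)+u_i),\ \|G(Y,w)\|\le r\}.$$
The map $\Lambda$ is semialgebraic and has closed graph.

For $(Y,w)\in\Lambda(r,u)$, the function $(Y',u')\mapsto f(Y')+\langle w,g(Y')+u'\rangle$ lies below $\Psi$ and touches it at $(Y,u)$. Hence, along any parametrized family of such triples,

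$$d\Psi=\langle G(Y,w),dY\rangle+\langle w,du\rangle \tag{18}$$

wherever $Y$, $u$ and $\Psi(Y,u)$ are differentiable.

For fixed $u$, it follows that $\Psi$ is constant along semialgebraic paths in $\Lambda(0,u)$. So it takes finitely many values on that set. Up to a null set, the biases split into open cells on which these values are analytic semialgebraic functions $v_1(u)<\dots<v_J(u)$. We work in a cell with $J\ge1$.

*Step 2: estimates near almost every bias.* Take a semialgebraic selection $(Y,w)(r,u)\in\Lambda(r,u)$. By (P), for almost every $b$ there is $n$ such that, after substituting $r=t^n$, the maps $Y$, $w$ and $\varphi=\Psi(Y,u)$ are analytic near $(t,u)=(0,b)$. Closedness and continuity give $\varphi(0,u)=v_j(u)$ for one fixed $j$.

By (18), $\partial_t\varphi=O(t^n)$. Thus the analytic function $\varphi-v_j(u)$ is divisible by $t^{n+1}$, and so is its gradient in $u$. By (18) again, $\nabla_u\varphi=w+O(t^n)$. Hence $|\Psi-v_j(u)|=O(r^{1+1/n})$ and $\|w-\nabla v_j(u)\|=O(r)$ along the selection.

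Apply this to two selections that maximize, over $\Lambda(r,u)$, the two left-hand sides below. For almost every $b$ we obtain $p\in(1,2]$ such that

$$\min_j|\Psi-v_j(u)|\le Cr^p,\qquad\min_j\big(|\Psi-v_j(u)|+\|w-\nabla v_j(u)\|\big)\le Cr \tag{19}$$

on all of $\Lambda(r,u)$, for $u$ near $b$ and small $r>0$. Letting $r\downarrow0$ covers $r=0$. Let $\mathcal N$ be the union of the exceptional sets over all cells and all integers $M$.

*Step 3: smoothing as a change of bias.* Let $b\notin\mathcal N$. Choose an integer $M$ larger than $\|b\|$, the radius in Lemma 4, and the norm of a stationary point with value $v$. Then $v=v_j(b)$ for some $j$. By Lemma 4(a), we may assume $\|Y\|\le M$.

Take $w$ from (11), and put $u=b-\varepsilon w$ and $r=\|\nabla\Phi_\varepsilon(Y)\|$. Checking the two branches of the Huber function gives
$$(Y,w)\in\Lambda(r,u),\qquad\Phi_\varepsilon(Y)=\Psi(Y,u)+\tfrac\varepsilon2\|w\|^2.$$
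The values $v_1,\dots,v_J$ are separated near $b$. So for small $\zeta$, both minima in (19) are attained at this $j$.

For small $\varepsilon$, the function $\chi(w')=v_j(b-\varepsilon w')+\frac\varepsilon2\|w'\|^2$ is $\varepsilon/2$-strongly convex on $W$. Put $v_\varepsilon=\min_W\chi$. Then (19) gives $|\Phi_\varepsilon(Y)-\chi(w)|\le Cr^p$ and
$$0\le\chi(w)-v_\varepsilon\le\frac{\|\nabla\chi(w)\|^2}{\varepsilon}=\varepsilon\|w-\nabla v_j(u)\|^2\le Cr^2.$$
Since $p\le2$, the lemma follows. ∎

**Proof of Theorem 1.** By Lemma 2, $E_k$ decreases to a limit $\Phi^*\ge0$, and $\varepsilon_k\to0$. We use Lemma 5 with $v=\Phi^*$, discard finitely many rounds when needed, and decrease $\theta$ as necessary.

*Part (i).* Apply Lemma 5(b) at the end of round $l-1$, where (7) holds. This gives

$$\Delta_l\le E_{k_l}-\Phi^*\le C\gamma^{\nu l}. \tag{20}$$

Since $E_k-\frac m2\varepsilon_k\le\Phi(Y_k)\le E_k$, the estimate for the values follows. Lemma 2 and (20) give $k_{l+1}\le C\gamma^{-(2+\nu)l}$, which is the estimate for $\varepsilon_k$.

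Let $k$ be in round $l$. If its window is complete, take $Z$ from Lemma 3. Otherwise take $Z=Y_{k_{l+1}}$. In both cases $\|Y_k-Z\|$ and $\|\nabla\Phi_{\varepsilon_k}(Z)\|$ are $O(\gamma^{\nu l/2})$. Lemma 5(a) then gives the estimate for $\operatorname{dist}(Y_k,S)$.

The copies $Y_k'$ from Lemma 4(a) are bounded, approach $S$, and have values tending to $\Phi^*$. Hence $\Phi^*\in\Phi(S)$.

*Part (ii).* Let $\mathcal H$ be the finite family of intersections of the subspaces $\ell^\perp$, $\ell\in\mathcal L$, including the whole space. Take the projections $\Pi_H$ and the distances $\operatorname{dist}_\Gamma$ in the norm $\|\cdot\|_\Gamma$. Seminorms with the same kernel are equivalent, so there is $K$ with
$$\operatorname{dist}_\Gamma(Y,H\cap\ell^\perp)^2\le K\big(\operatorname{dist}_\Gamma(Y,H)^2+\langle\ell,Y\rangle^2\big)\qquad(H\in\mathcal H,\ \ell\in\mathcal L).$$
The steps $d_k$ are bounded. So there is $M'$ such that $|\langle\ell,Y_k\rangle|\le M$ implies $|\langle\ell,Y_{k+1}\rangle|\le M'$. Set $q_0=0$ and $q_{j+1}=q_j+K(q_j+M'^2)+1$, and define
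$$N(Y)=\max_{H\in\mathcal H}\big(\|\Pi_HY\|_\Gamma^2+q_{\operatorname{codim}H}\big)^{1/2}\ge\|Y\|_\Gamma.$$

Let $H$, of codimension $j$, attain the maximum at $Y_{k+1}$. Comparison with the whole space gives $\operatorname{dist}_\Gamma(Y_{k+1},H)^2\le q_j$.

Suppose that $|\langle\ell,Y_k\rangle|\le M$ and $H\not\subset\ell^\perp$ for some $\ell\in\mathcal L$. Then $H\cap\ell^\perp$ has codimension $j+1$, and its squared value in the maximum is at least
$$\|Y_{k+1}\|_\Gamma^2-K(q_j+M'^2)+q_{j+1}>\|Y_{k+1}\|_\Gamma^2+q_j\ge N(Y_{k+1})^2.$$
This is impossible. By Lemma 4(b), $\nabla\Phi_{\varepsilon_k}(Y_k)$ is therefore orthogonal to $H$. Equivalently, $\Pi_H\Gamma\nabla\Phi_{\varepsilon_k}(Y_k)=0$.

For a safeguard step, (13) now gives $\|\Pi_Hd_k\|_\Gamma\le Ct_k\|d_k\|$. For a residual step this bound is trivial, since $t_k=1$. Using the same $H$ at $Y_k$, and then (12), we obtain

$$N(Y_{k+1})-N(Y_k)\le Ct_k\|d_k\|\le C\min\{\sqrt{D_k},\,D_k/r_k\}, \tag{21}$$

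where the quotient is omitted if $r_k=0$. By (20), the first steps of all rounds contribute a finite total to (21).

Let $\nu<1$. For the other large $k$, Lemma 5(b) and (14) give $E_k-\Phi^*\le C(r_k^{1/\nu}+r_k^p)$. Hence $r_k\ge c(E_k-\Phi^*)^{\vartheta}$ with $\vartheta=\max\{\nu,1/p\}<1$. Summing over these $k$,
$$\sum\frac{D_k}{r_k}\le C\sum\frac{E_k-E_{k+1}}{(E_k-\Phi^*)^\vartheta}\le C\int_0^{E_0-\Phi^*}t^{-\vartheta}\,dt<\infty.$$
So $(Y_k)$ is bounded.

Let $\nu=1$. By (14) and (20), each round contributes at most $C$ to (21). By the Cauchy–Schwarz inequality, the steps of round $l$ before time $k$ also contribute at most $C\sqrt{k\Delta_l}$. Thus
$$\|Y_k\|\le C+C\sum_{l\ge0}\min\{1,\sqrt{k\gamma^l}\}=O(\log k).$$

*A summation estimate.* Consider a late round $l$, with smoothing factor $\varepsilon$ and $\Delta_l\le1$. Let $F_0\ge F_1\ge\cdots$ be the values of $\Phi_\varepsilon$ at its window endpoints, and put $\bar D_i=F_i-F_{i+1}$. To prove (iii) and (iv), it suffices to show

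$$\sum_i\sqrt{\bar D_i}\le C\gamma^{\theta l}. \tag{22}$$

Indeed, Lemma 3 then bounds the diameter of round $l$, including its endpoint, by $C\gamma^{\theta l}$. Summing over rounds shows that $(Y_k)$ is Cauchy and $\|Y_k-Y^*\|\le C\varepsilon_k^\theta$. The limit lies in $S$ by (i).

Suppose that $|F_i-v|\le C\bar D_i^{p/2}$ for all $i$ in a set $I$, with a fixed level $v$ and $p\in(1,2]$. We claim that

$$\sum_{i\in I}\sqrt{\bar D_i}\le C\Delta_l^{1-1/p}. \tag{23}$$

Put $\phi(t)=\operatorname{sign}(t-v)|t-v|^{1-1/p}$, and let $i\in I$ with $\bar D_i>0$. On $[F_{i+1},F_i]$ we have $|t-v|\le C\bar D_i^{p/2}$, so $\phi'\ge c\bar D_i^{-1/2}$ almost everywhere there. Hence $\sqrt{\bar D_i}\le C(\phi(F_i)-\phi(F_{i+1}))$. Since $\phi$ is increasing and $(1-1/p)$-Hölder, summation proves (23).

The first and last windows contribute at most $2\sqrt{\Delta_l}$ to (22). By (20), we may therefore restrict attention to the other windows, which are all complete.

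*Part (iii).* Apply Lemma 5(b) to the point $Z$ of Lemma 3. This gives
$$|F_i-\Phi^*|\le m\varepsilon+C\bar D_i^{p/2}.$$
So (23), with $v=\Phi^*$, covers the windows with $F_i-\Phi^*\ge2m\varepsilon$.

Every endpoint satisfies $F_i\ge\Phi^*-\frac m2\varepsilon$. The remaining windows therefore have total decrease at most $\frac52m\varepsilon$. Each has $\bar D_i\ge c\varepsilon^{1+2\nu}$, by (14) and $\sum t_k\ge1$. Their contribution is
$$\sum\sqrt{\bar D_i}\le C\varepsilon^{-1/2-\nu}\sum\bar D_i\le C\varepsilon^{1/2-\nu}.$$
For $\nu<1/2$, this bound, (23) and (20) prove (22).

*Part (iv).* Let $b\notin\mathcal N$. Since $\Phi^*\in\Phi(S)$, Lemma 6 applies to the point $Z$ of Lemma 3. It gives $|F_i-v_\varepsilon|\le C\bar D_i^{p/2}$ for every complete window. Now (23), with $v=v_\varepsilon$, and (20) prove (22) for every $\nu\in(0,1]$. ∎
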